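# A Sharp Worst-Case Threshold for Optimal Model Averaging in Additive Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the averaging of $M$ least squares spline estimators, each of dimension at most $r$, in a stationary additive autoregression with $n$ observations. Liao, Wan, He and Zou (2023) showed that two Mallows-type weight choices are asymptotically optimal when the oracle risk outgrows $(nr)^{1/2}$. Under their design conditions, with sub-Gaussian errors, polynomially many candidates and $r\le n^{1-\epsilon}$, we lower this threshold to
$$\psi_n=\min\{Mr\log n,\ n^{1/3}(r\log n)^{2/3}\}.$$
In the worst case over processes that may vary with $n$, it cannot be lowered further. For $M\ge2$ and $r$ above a constant, we construct first-order autoregressions with two-point errors whose oracle risk has order $\psi_n$. For every weight choice, one of them makes the loss at least nearly twice the oracle loss with probability at least $1/2-o(1)$. For normal errors and a long true lag order, we obtain a lower bound within a factor $\log n$ of $\psi_n$, over a restricted range of $M$ and $r$.

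*Key words and phrases:* Additive model, Asymptotic optimality, Autoregressive model, Feedback, Minimax lower bound, Model averaging.

## 1. Introduction

An additive autoregression represents the conditional mean of a time series as a sum of univariate functions of its lags (Chen and Tsay, 1993). When it is fitted by splines, one must settle on lags, knots and degrees (Huang and Yang, 2004). Model averaging combines several such choices. Its usual justification is asymptotic optimality, meaning that the chosen weights have asymptotically the same loss as the best infeasible weights. Results of this kind require the oracle risk to be large enough, and that requirement determines where they apply.

For a fixed design, the requirement has been weakened steadily since Hansen (2007); see Wan et al. (2010), Bellec (2018), Zhang (2021) and Peng (2025). With sub-Gaussian errors of known variance, Peng (2026) proved that the total squared error of Mallows averaging exceeds that of the oracle by $O_p(M)$, whatever the dimensions of the candidates. He also showed that it attains the minimax rates of Tsybakov (2003).

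Less is known when the regressors are lagged responses. Zhang et al. (2013) gave sufficient conditions for jackknife averaging. For additive autoregressions, Liao et al. (2023), hereafter LWHZ, proposed the AMA and AMAH estimators. Their Theorem 3 assumes no mixing, but it requires the oracle risk to outgrow $(nr)^{1/2}$. We know of no earlier lower bound for this requirement.

The closest lower bounds concern parameter estimation from adaptively collected data, a subject going back to Lai and Wei (1982). There, estimating one coefficient in an $r$-dimensional linear model can cost an extra factor $r\log n$ (Khamaru et al., 2021; Lattimore, 2023; Lin et al., 2023). Those results concern a single model whose design is chosen freely. Here all $M$ designs must be complete spline spaces in the lags of one stationary series, and each must be well conditioned.

We determine how far the requirement of LWHZ can be weakened. With sub-Gaussian errors, polynomial $M$ and $r\le n^{1-\epsilon}$, the threshold $\psi_n$ is sufficient. In the worst case over processes depending on $n$, it is necessary for every weight choice, including its logarithmic factors. Thus feedback can make each additional candidate cost $r\log n$, against a constant under a fixed design. The cost accumulates until $M$ reaches $\{n/(r\log n)\}^{1/3}$ and then stops growing.

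Section 2 gives the setup and the sufficient condition. Section 3 presents the matching lower bound, Section 4 treats normal errors, and Section 5 discusses limitations. All proofs are in the appendices.

## 2. Model setup and a weaker condition for optimality

Let $\{y_t\}$ be strictly stationary, with
$$y_t=\mu_t+e_t,\qquad \mu_t=\sum_{j=1}^{d_0}g_j(y_{t-j}).\tag{2.1}$$
The $e_t$ are i.i.d. with mean zero and variance $\sigma^2$, and $e_t$ is independent of $\{y_s:s<t\}$. Let $Y,\mu,e$ be the corresponding vectors for $t=1,\dots,n$. The data are $y_{1-d},\dots,y_n$, where $d$ is the largest lag used by a candidate. The process and the candidates may depend on $n$.

Candidate $m$ specifies a set of lags, and a degree and nonrandom knots for each lag. As in LWHZ, a component of degree $l$ with $N$ interior knots has $N+l$ basis functions, the constant being left out. The basis matrix $B^m$ has $r_m\le r$ columns, and $P_m$ is the projection onto its column space. For $w$ in the unit simplex $\mathcal W\subset\mathbb R^M$, put
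$$P(w)=\sum_m w_mP_m,\qquad \hat\mu_m=P_mY,\qquad \hat\mu(w)=P(w)Y,\qquad L(w)=\|\hat\mu(w)-\mu\|^2.$$
The oracle loss is $L^*=\inf_{\mathcal W}L(w)$. The oracle risk used by LWHZ is
$$\tilde\xi_n=\inf_{w\in\mathcal W}\tilde R(w),\qquad \tilde R(w)=\|\mu-P(w)\mu\|^2+\sigma^2\mathrm{tr}\{P^2(w)\}.$$
Their weights minimise
$$\phi(w)=\|Y-\hat\mu(w)\|^2+2\hat\sigma_M^2\sum_m w_m\pi_m.\tag{2.2}$$
Here $\hat\sigma_M^2=\|Y-\hat\mu_M\|^2/(n-r_M)$, candidate $M$ being one of largest dimension. AMA takes $\pi_m=nr_m/(n-r_m)$ and AMAH takes $\pi_m=r_m$. We write $\hat w$ for either minimiser.

We use the following conditions, with constants independent of $n$.

**Condition (C.1).** $E\exp(se_t)\le\exp(\tau^2s^2/2)$ for all real $s$.

**Condition (C.2).** Every basis function $B$ satisfies $EB^2(y_t)\le C$.

**Condition (C.3).** $\max_m\lambda_{\max}\{(B^{m\prime}B^m/n)^{-1}\}=O_p(1)$.

**Condition (C.4).** $\|\mu\|^2=O_p(n)$.

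**Condition (C.5).** $r\le n^{1-\epsilon}$ and $M\le n^{1/\epsilon}$ for some $\epsilon>0$.

Conditions (C.2)–(C.4) are Conditions (C.7)–(C.9) of LWHZ. The other two add restrictions on the tails, on $M$ and on $r$ that they did not impose.

**Theorem 1.** *Under Conditions (C.1)–(C.5), both AMA and AMAH satisfy*
$$L(\hat w)^{1/2}\le (L^*)^{1/2}+O_p(\psi_n^{1/2}).\tag{2.3}$$
*If also $\psi_n/\tilde\xi_n\xrightarrow{p}0$, then $L(\hat w)/L^*\xrightarrow{p}1$.*

*Proof.* Appendix A.2.

**Remark 1.** For $r\asymp n^{1/5}$, the threshold falls from $n^{3/5}$ to at most $n^{7/15}(\log n)^{2/3}$. If $M$ is bounded, it falls to $n^{1/5}\log n$.

## 3. A matching lower bound for every weight choice

A *weight choice* $\bar w$ is any measurable function of the data with values in $\mathcal W$. It may use knowledge of the error law and of the class of processes under consideration.

**Theorem 2.** *Fix a degree $l\ge1$ and $\gamma\in(0,1)$. Let $M\ge2$ and $r\ge10(l+1)$ be any sequences satisfying (C.5). For all large $n$ there exist*

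- *$M$ candidates, each using splines of degree $l$ in two lags, with a common dimension in $[r/2,r]$, and*
- *a finite class $\mathcal P_n$ of stationary processes $y_t=g(y_{t-1})+e_t$ with $\Pr(e_t=\pm1)=1/2$,*

*such that the following statements hold.*

*(a) Along any sequence of processes from $\mathcal P_n$, Conditions (C.1)–(C.4) hold, and $c_1\psi_n\le\tilde\xi_n\le c_2\psi_n$ with probability tending to one. The positive constants $c_1,c_2$ depend only on $l,\gamma,\epsilon$.*

*(b) Every sequence of weight choices satisfies*
$$\liminf_{n\to\infty}\ \max_{\mathcal P_n}\ \Pr\{L(\bar w)\ge(2-\gamma)L^*\}\ge\tfrac12.$$

*Proof.* Appendices A.3–A.5.

Hence $\psi_n$ cannot be replaced by a sequence of smaller order in the optimality statement of Theorem 1, whichever criterion is used. The next result shows that the remainder in (2.3) is attained even when one candidate is nearly correct.

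**Theorem 3.** *For $l,M,r$ as in Theorem 2, there are candidates and first-order processes of the same kind, satisfying (C.1)–(C.4), for which $\|\hat\mu_M-\mu\|^2=O_p(r)$, while both AMA and AMAH satisfy $\Pr\{L(\hat w)\ge c\psi_n\}\to1$ for some $c>0$. In particular, $L(\hat w)/L^*\xrightarrow{p}\infty$.*

*Proof.* Appendix A.6.

**Remark 2.** The mechanism can be described informally. Let signs $\zeta_1,\dots,\zeta_J$ be revealed in turn, and put $b_k=1+\sum_{j\le k}Q^{-j}\zeta_j$ for a large constant $Q$. At step $k$, two predetermined regressors take the values $-KQ^kb_{k-1}$ and $Q^k$. If other observations force their coefficients to be $1$ and $Kb_J$, the fitted value is
$$KQ^k(b_J-b_{k-1})\approx K\zeta_k.$$
One candidate can reproduce about $r\log n$ signs in this way. An equal average of $K$ candidates reproduces $Kr\log n$ signs at unit size. A signal of squared norm $n$ holds the first coefficient close enough to $1$ as long as $K^3r\log n\lesssim n$.

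If the signs belong to $\mu$, the average is excellent. If they belong to $e$, it is harmful. We arrange that the data cannot distinguish the two cases.

**Remark 3.** Two ingredients have precedents. Letting regressors grow so that each step contributes a fixed amount of self-normalised noise is familiar from lower bounds for adaptive designs; see Lattimore (2023) and Chen et al. (2026). That two-point errors allow the past to be read from the digits of the present is the idea behind the example of Andrews (1984).

## 4. A lower bound under normal errors

The product $Mr$ also arises with normal errors, although our example then needs a long true lag order.

**Theorem 4.** *Let $M\to\infty$, $M\log^2n=o(r)$ and $M^3r\log n\le n$. For all large $n$ there exist $M$ candidates of degree zero and dimension at most $r$, and a class $\mathcal P_n$ of stationary processes (2.1) with $N(0,1)$ errors and $d_0=n-1$, with the following properties. Along any sequence from $\mathcal P_n$, Conditions (C.1)–(C.4) hold, and $\tilde\xi_n\asymp Mr$ with probability tending to one. Every sequence of weight choices satisfies*
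$$\liminf_{n\to\infty}\ \sup_{\mathcal P_n}\ \Pr\{L(\bar w)\ge1.003\,L^*\}\ge\tfrac12.$$

*Proof.* Appendix A.7.

In this range $Mr=\psi_n/\log n$. When $n^{1/4}\log^2n\le r\le n^{1-\epsilon}$, the range reaches $M=\lfloor\{n/(r\log n)\}^{1/3}\rfloor$, where the two terms of $\psi_n$ meet. The example uses dummy variables that join an observation to a later one affected by it, as in the fixed-effects bias of Nickell (1981).

## 5. Concluding remarks

Under Conditions (C.1)–(C.5), the worst-case threshold for asymptotic optimality is $\psi_n$, and AMA and AMAH attain it. Any further weakening requires a further assumption.

The examples depend on $n$, are periodic or nearly so, contain rare large observations, and use irregular knots. They concern in-sample loss, as does the theorem of LWHZ. They do not exclude smaller thresholds for a fixed, rapidly mixing process. For normal errors, the remaining logarithmic factor and the range not covered by Theorem 4 are left open.

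## Appendices

### A.1 A lemma and its proof

**Lemma 1.** *Assume (C.1). Let $X$ be an $n\times k$ matrix whose $t$th row is a function of $\{y_s:s<t\}$. With probability at least $1-\alpha$, for all $\beta\in\mathbb R^k$,*
$$(e'X\beta)^2\le\tau^2\{k\log(1+\mathrm{tr}X'X)+2\log(1/\alpha)\}(\|X\beta\|^2+\|\beta\|^2).$$

*Proof.* Theorem 1 of Abbasi-Yadkori et al. (2011) states that, for predictable rows and conditionally $\tau$-sub-Gaussian errors,
$$e'X(I+X'X)^{-1}X'e\le\tau^2\{\log\det(I+X'X)+2\log(1/\alpha)\}$$
with probability at least $1-\alpha$. Apply the Cauchy–Schwarz inequality and bound each eigenvalue of $X'X$ by the trace. ∎

### A.2 Proof of Theorem 1

Put $\bar r=r\log n$, $\Delta_m=\hat\mu_m-\mu$ and $\Delta(w)=\sum_mw_m\Delta_m$. Note that $\bar r\le\psi_n$ for large $n$. All stochastic orders below are uniform in $m$ and $w$.

By (C.3) and (C.4), the coefficient vectors of $P_mY$ and $P_me$ have norm $O_p(1)$. Apply Lemma 1, with $\alpha=1/(Mn)$, to each $(B^m,\mu)$ and to $(B^1,\dots,B^M,\mu)$. The largest trace is $O_p(Mrn)$, so all the logarithms are $O_p(\log n)$. We obtain
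$$|e'\Delta_m|\le O_p(\bar r^{1/2})(\|\Delta_m\|+1),\qquad \|P_me\|=O_p(\bar r^{1/2}),\qquad e'\mu=O_p\{(n\bar r)^{1/2}\},\tag{A.1}$$
and
$$|e'\Delta(w)|\le O_p\{(M\bar r)^{1/2}\}\{L(w)^{1/2}+1\}.\tag{A.2}$$

The normal equations give $(\mu+\Delta_m)'(e-\Delta_m)=0$. Averaging over $m$ yields
$$\sum_mw_m\|\Delta_m\|^2=e'\mu+(e-\mu)'\Delta(w)\le O_p(n^{1/2})\{L(w)+\bar r\}^{1/2}.$$
By (A.1) and Jensen's inequality,
$$|e'\Delta(w)|\le O_p\{(n\bar r^2)^{1/4}\}\{L(w)+\bar r\}^{1/4}.\tag{A.3}$$
Use (A.2) if $\psi_n=M\bar r$, and (A.3) if $\psi_n^3=n\bar r^2$. In either case,
$$|e'\Delta(w)|\le O_p(\psi_n^{1/2})\{L(w)+\psi_n\}^{1/2}.$$

Since $\hat\sigma_M^2\le\|Y\|^2/(n-r)=O_p(1)$,
$$\phi(w)=\|e\|^2+L(w)-2e'\Delta(w)+O_p(r).\tag{A.4}$$
Comparing $\hat w$ with a minimiser of $L$ gives
$$L(\hat w)-L^*\le O_p(\psi_n^{1/2})\{L(\hat w)^{1/2}+(L^*)^{1/2}+\psi_n^{1/2}\},$$
which implies (2.3). Finally,
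$$|L(w)^{1/2}-\tilde R(w)^{1/2}|\le\max_m\|P_me\|+\sigma r^{1/2}=O_p(\psi_n^{1/2}).$$
Hence $\psi_n/\tilde\xi_n\xrightarrow{p}0$ implies $\psi_n/L^*\xrightarrow{p}0$, and the second assertion follows. ∎

### A.3 Construction for Theorems 2 and 3

Fix an integer $Q\ge3$, to be chosen large. In A.3–A.6, $C$ denotes constants depending only on $l$, and $n$ is sufficiently large.

Let $G\ge1$ be the largest integer with $(2G+8)(l+1)-2\le r$, and set
$$J=\Big\lfloor\frac{\epsilon\log n}{12\log Q}\Big\rfloor,\qquad K=\min\Big\{M-1,\Big\lfloor\Big(\frac{n}{Q^2GJ}\Big)^{1/3}\Big\rfloor\Big\},\qquad D=\frac{KGJ}{2},$$
$$T=\lceil\log^2n\rceil,\qquad H=(n/T)^{1/2}.$$
Then $K^2G\le n^{1-\epsilon/3}$ and $Q^{2J}\le n^{\epsilon/6}$. Consequently,
$$D\asymp\psi_n,\qquad Kr=o(D),\qquad K^2D\le n/Q^2,\qquad K^2GQ^{2J+2}T^2=o(n).\tag{A.5}$$

**Codes.** Let $\delta=n^{-2}$. To *emit the code $x$* at time $t$ means to set $\mu_t=\delta x$, so that $y_t=\pm1+\delta x$.

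For $1\le m\le K+1$ and $0\le i\le G$, let the numbers $o_{mi}$ be $l+1,2(l+1),\dots$ in lexicographic order. Define the *windows* $W_{mi}=(o_{mi}-1,o_{mi}+l)$. They are disjoint and lie in $(0,S)$, where $S=o_{K+1,G}+l$. The *null codes* of $W_{mi}$ are $o_{mi},\dots,o_{mi}+l-1$. The *reference codes* are $kS$ for $-l\le k\le l+1$.

The polynomial
$$p(x)=\prod_{k=0}^{l-1}\frac{x-k}{1/2-k}$$
has the sign of $x$ on $[-1/2,1/2]$, with $p(1/2)=1$ and $p(-1/2)\le-1$. For $s\in[-1,1]$, fix $x(s)\in[-1/2,1/2]$ with $p\{x(s)\}=s$, taking $x(1)=1/2$. To *write $s$ in $W_{mi}$* means to emit $o_{mi}+x(s)$.

**The process.** Its parameters are $h\in\{0,1\}$ and $\theta=(\theta_{mik})\in\{\pm1\}^{KGJ}$. It follows a schedule of period $n$, whose phase is uniform and independent of the errors, so it is stationary. We set $\mu_t=0$ unless stated otherwise.

A period begins with an *active part*, made of slots of $K+4$ steps. The last time $t$ of a slot is its *target*. There are three kinds of slot.

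1. There are $T$ *anchor* slots. In each, write $1$ in $W_{m0}$ at time $t-m-1$ for every $m\le K+1$, and set $\mu_t=H$.

2. For each $m\le K+1$ and $1\le i\le G$, there are $J$ *probe* slots, indexed $k=1,\dots,J$, followed by $T$ *closing* slots, all indexed $k=J+1$. Start from $b_0=1$. In a slot of index $k$, write $-KQ^kb_{k-1}/H$ in $W_{m0}$ at time $t-m-1$. The slot is *live* if $e_{t-m-1}=1$.
   - In a live slot, write $Q^{k-J-1}$ in $W_{mi}$ at time $t-m$.
   - In a live probe slot, also set $\mu_t=\theta_{mik}$ and $b_k=b_{k-1}+Q^{-k}\zeta_t$. Here $\zeta_t=\theta_{mik}$ if $h=1$, and $\zeta_t=e_t$ if $h=0$.
   - In any other probe slot, set $b_k=b_{k-1}$.

   For $m=K+1$, omit the probe slots and take $b_J=1$.

3. There are $2\lceil D/Q^2\rceil$ *blank* slots. Half have $\mu_t=1$ and half have $\mu_t=-1$.

Since $1/2\le b_k\le3/2$, (A.5) shows that the values written in $W_{m0}$ in item 2 lie in $[-1,0)$.

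In the rest of the period, the following codes are emitted in a fixed order, each preceded and followed by a step with $\mu_t=0$:

- each null code of $W_{mi}$, $i\ge1$, is emitted $KT^2$ times;
- each null code of $W_{m0}$ is emitted $GKT^2$ times;
- each reference code is emitted $\lfloor n/(8l+8)\rfloor$ times.

By (A.5), the active part takes $o(n)$ steps and these emissions take $n/2+o(n)$ steps, so the schedule fits.

The class $\mathcal P_n$ consists of all pairs $(h,\theta)$. For Theorem 3, take instead $h=0$ and $\theta=0$, and omit the blank slots.

**The candidates.** Candidate $m\le K+1$ uses lags $m+1$ and $m$. For each lag we divide the line into pieces.

- For lag $m+1$, the *inner* pieces are $1+\delta W_{m0}$ and $-1+\delta[o_{m0},o_{m0}+l)$.
- For lag $m$, the inner pieces are $\pm1+\delta W_{mi}$, $1\le i\le G$.
- For each lag, the three intervals lying to the left of, between, and to the right of these two groups are the *outer* pieces.

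Over all parameters, $y_t$ has finitely many possible values. At each boundary between pieces, place $l+1$ distinct knots in the gap between possible values. To the right of that gap, their truncated powers span all polynomials of degree at most $l$. On the possible values, therefore, the splines of degree $l$ are exactly the functions equal to an arbitrary such polynomial on each piece.

We remove the constant by requiring each component to vanish at $-1$. The dimension is then $(2G+8)(l+1)-2\in[r/2,r]$. Candidates $K+2,\dots,M$ repeat candidate $K+1$. Moving a knot within its gap makes them distinct without changing the fit.

**Reduction to first order.** Denote the process above by $y_t^0$. Let the state $s_t$ record the phase of $t$ and, if $t$ is active, the earlier values of $y^0$ in the same active part. Label the finitely many states by distinct numbers $\ell(s)\in(0,\delta')$, using the same labels for all parameters. Put $y_t=y_t^0+\ell(s_t)$.

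For small $\delta'$, $y_t$ determines $(y_t^0,s_t)$ and hence $s_{t+1}$. Given $(h,\theta)$, that state determines all earlier errors in the active part, and hence the next conditional mean. Thus $y_{t+1}=g(y_t)+e_{t+1}$ for some function $g$.

For fixed $n$ there are finitely many parameters and possible samples. The projections are continuous wherever the designs have full rank. We may therefore choose $\delta'$ so small that $\mu$, $B^{m\prime}B^m/n$, $EB^2(y_t)$ and, on full-rank samples, $P_m$ all change by at most $n^{-2}$ in norm. These changes are negligible in every estimate below, so we calculate with $y^0$.

### A.4 Two lemmas on the construction

We single out *regular values* $x$ and give them weights $n_x$:

| Regular value $x$ | Weight $n_x$ |
|---|---|
| $\pm1+\delta c$, with $c$ a null or reference code | number of emissions listed above |
| $\pm1+\delta(o_{mi}+1/2)$, and $H\pm1$ | $T$ |
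| $0,\pm2$ (omitted for Theorem 3) | $D/Q^2$ |

Every piece contains at least $l+1$ regular values. Hence $\|f\|_*^2=\sum_xn_xf(x)^2$ defines a norm on each component space. Choose bases orthonormal for $\|\cdot\|_*^2/n$. This choice does not affect the fits.

Let $\mathcal E_0$ be the event that an entire active part lies in $[1,n-d]$, where $d=K+2$. On this event the data meet no other active part. Let $\mathcal E\subset\mathcal E_0$ require in addition that, at every lag used:

- each regular value $x$ occurs at least $n_x/5$ times;
- each reference value $x$ is followed by $-1$ at least $n_x/5$ times, and preceded by $-1$ at least $n_x/5$ times.

Each count is at least a binomial variable with $n_x$ or more trials and success probability at least $1/4$. There are $O(n)$ regular values and at most $n$ lags. All but three of the weights are at least $T$, and those three tend to infinity. Hoeffding's inequality gives $\Pr(\mathcal E)\to1$, uniformly in the parameters.

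Fix $m\le K+1$. Let $\mathcal T_m$ be the targets of its live slots, both probe and closing, so that $|\mathcal T_m|\le2GT$. On an inner piece, regard $p$ as a function of the code minus $o_{mi}$. The column space of $B^m$ contains the following vectors.

- The vector $z_m$ arises from the function equal to $Hp$ on both inner pieces of lag $m+1$, and zero elsewhere. It equals $H$ at anchor targets, $-KQ^kb_{k-1}$ on $\mathcal T_m$, and zero at all other times. In particular, the value written in a slot that is not live falls in an outer piece.
- The vector $v_i^\pm$ arises from the function equal to $p$ on $\pm1+\delta W_{mi}$, and zero elsewhere, at lag $m$. These $2G$ vectors have disjoint supports in $\mathcal T_m$. At a live target of $(m,i)$ with index $k$, $v_i^++v_i^-=Q^{k-J-1}$.

By (A.5),
$$\|z_m1_{\mathcal T_m}\|^2\le CK^2Q^{2J+2}GT=o(n).\tag{A.6}$$
Call a value $\pm1+\delta c$, with $c$ a code, *ordinary* for a lag if it lies in an outer piece of that lag. The values $\pm1$ are always ordinary.

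**Lemma 2.** *On $\mathcal E$, let $f$ be any vector in the column space of $B^m$, with entries $f_1(y_{t-m-1})+f_2(y_{t-m})$.*

*(a) For $j=1,2$, $|f_j|\le Cn^{-1/2}\|f\|$ at every value ordinary for its lag.*

*(b) On $\mathcal T_m$ we can write $f=\alpha z_m+\sum_{i,\pm}c_i^\pm v_i^\pm+f^\circ$, where*
$$n\alpha^2+T\sum_{i,\pm}(c_i^\pm)^2+KT\|f^\circ\|^2\le C\|f\|^2.$$

*Moreover, Conditions (C.1)–(C.4) hold uniformly in the parameters.*

*Proof.* Since $f_1(-1)=f_2(-1)=0$, the definition of $\mathcal E$ gives $nf_j(x)^2\le C\|f\|^2$ at reference values. Any other ordinary value has its code in $(0,S)$. Its piece contains $l+1$ reference values of the same sign, whose codes are consecutive multiples of $S$ adjoining that interval. Lagrange interpolation proves (a).

At any time when the other lagged value is ordinary, (a) gives
$$f_j^2\le2f_t^2+C\|f\|^2/n,\tag{A.7}$$
where $f_t$ is the entry of $f$ at that time. By the schedule, this applies whenever $f_j$ is evaluated at a null value or at $0,\pm2,H\pm1$. It also applies to $f_1$ at anchor targets.

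On each inner piece write $f_j=cp+q$ with $\deg q<l$. The values at the $l$ null codes determine $q$. Summing (A.7) over their occurrences gives
$$KT^2\sum_{\text{lag }m}\sup q^2+GKT^2\sum_{\text{lag }m+1}\sup q^2\le C\|f\|^2,\tag{A.8}$$
where the sums run over inner pieces. Each inner piece of lag $m$ is used at most $2T$ times on $\mathcal T_m$. The $q$ terms on $\mathcal T_m$ therefore form a vector $f^\circ$ with $KT\|f^\circ\|^2\le C\|f\|^2$.

Summing (A.7) over anchor targets, and using (A.8), gives $Tc^2\le C\|f\|^2$ for both inner pieces of lag $m+1$. Only the positive piece is used on $\mathcal T_m$. Its coefficient gives $\alpha=c/H$, so $n\alpha^2\le C\|f\|^2$. By (A.6), it follows that $\|\sum c_i^\pm v_i^\pm\|\le C\|f\|$. Each $v_i^\pm$ has at least $T/5$ entries equal to one, which proves (b).

These bounds cover all regular values, so $\|f_1\|_*^2+\|f_2\|_*^2\le C\|f\|^2$. This is (C.3).

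For (C.2), we show that over any period, surely, $\sum_tf_j(y_t)^2\le CQ^2\|f_j\|_*^2$.

- Ordinary values are controlled by the reference values, whose weights have order $n$.
- Every other regular value occurs at most $CQ^2n_x$ times.
- An inner piece of lag $m$ receives at most $J\le T$ further values. They are controlled by its $l+1$ regular values, each of weight at least $T$.
- The further values in an inner piece of lag $m+1$ contribute at most $o(T)c^2+4GT\sup q^2$, by (A.6). This is at most $C\|f_1\|_*^2$.

Taking expectations gives (C.2). Finally, (C.1) holds with $\tau=1$, and $\|\mu\|^2\le TH^2+CD\le2n$. ∎

Let $\zeta^{(m)}$ equal $\zeta_t$ at the live probe targets of candidate $m$, and zero elsewhere. Let $\vartheta$ equal $\theta_{mik}$ at all live probe targets, and zero elsewhere. Put
$$U(w)=K\sum_{m\le K}w_m\zeta^{(m)},\qquad u(w)=D^{-1/2}\|U(w)\|.$$

**Lemma 3.** *There is $\eta=C/Q$ such that, with probability tending to one uniformly in the parameters,*
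$$\|\hat\mu(w)-\mu-\{U(w)-\vartheta\}\|\le\eta D^{1/2}\{1+u(w)\}\quad\text{for all }w\in\mathcal W.$$

*Proof.* Work on $\mathcal E$. Write $\mu=a+\nu+\kappa$, where $a$ contains the values $H$, $\nu$ contains the probe and blank values, and $\kappa$ contains the codes. Then $\|\kappa\|\le Cn^{-1/2}$ and $\|\nu-\vartheta\|\le CD^{1/2}/Q$.

Let $b_J^{(i)}$ be the final value of $b$ for the pair $(m,i)$. The column space of $B^m$ contains
$$z_m+KQ^{J+1}\sum_ib_J^{(i)}(v_i^++v_i^-)=a+\rho_m,\tag{A.9}$$
which defines $\rho_m$. This vector vanishes except at the live probe targets of $m$, where
$$\rho_{m,t}=KQ^k(b_J-b_{k-1}),\qquad |\rho_{m,t}-K\zeta_t|\le K/(Q-1).\tag{A.10}$$
Thus $\|\rho_m\|^2\le CKD$ and $\rho_{K+1}=0$.

Let $\Pi_m$ project onto the span of the $v_i^\pm$, and put $\tilde\rho_m=\rho_m-\Pi_m\rho_m$. By (A.9), $P_ma-a=(I-P_m)\tilde\rho_m$. Therefore
$$\hat\mu_m-\mu=\tilde\rho_m-\nu-P_m\tilde\rho_m+P_m\nu+P_me-(I-P_m)\kappa.\tag{A.11}$$
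We bound the terms in turn.

(i) The probe entries of $v_i^\pm$ have squared sum at most one, whereas $\|v_i^\pm\|^2\ge T/5$. Hence $\|\Pi_m\rho_m\|\le CT^{-1/2}\|\rho_m\|$. Since the sets $\mathcal T_m$ are disjoint, (A.10) gives
$$\Big\|\sum_mw_m\tilde\rho_m-U(w)\Big\|\le (C/Q)\|U(w)\|.$$

(ii) The vector $\tilde\rho_m$ is supported on $\mathcal T_m$ and is orthogonal to the $v_i^\pm$. By (A.9), $z_m'\tilde\rho_m=\|\tilde\rho_m\|^2$. Taking the supremum of $f'\tilde\rho_m$ over unit vectors $f$ in Lemma 2(b), and using (A.5), gives
$$\|P_m\tilde\rho_m\|\le C\{KDn^{-1/2}+(D/T)^{1/2}\}\le CD^{1/2}/Q.$$

(iii) Let $f$ be a unit vector in the column space. Its restriction to the live probe targets of $m$ has norm $o(1)$, by Lemma 2(b) and (A.6). At the other $O(D)=o(n)$ times in the support of $\nu$, both lagged values are ordinary, so Lemma 2(a) applies. Thus $\|P_m\nu\|=o(D^{1/2})$, uniformly in $m$.

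(iv) By (C.2) and the martingale property, $E\|B^{m\prime}e\|^2=O(nr)$. Hence (C.3) gives
$$\max_m\|P_me\|^2\le\sum_{m\le K+1}\|P_me\|^2=O_p(Kr)=o_p(D).$$

Averaging (A.11) over $m$ proves the lemma. ∎

### A.5 Proof of Theorem 2

(a) The conditions were verified in Lemma 2. Candidate $M$ contains $a$, so $\tilde\xi_n\le\|\nu+\kappa\|^2+r\le CD$.

For the lower bound, the vector $P_m\mu-(a+\rho_m)=P_m(\nu+\kappa-\rho_m)$ has norm $o(n^{1/2})$. At blank targets, $a+\rho_m$ vanishes and both lagged values are ordinary. By Lemma 2(a), $P_m\mu=o(1)$ there, uniformly in $m$. Since $\mu_t=\pm1$ at those times, $\tilde\xi_n\ge D/Q^2$ on $\mathcal E$.

(b) For each $h$, draw $\theta$ uniformly. In the observed active part, exchange $\theta_{mik}$ with $e_t$ at every live probe target. Liveness is determined by other errors, so this exchange preserves the joint law of signs and errors. It leaves $y_t=\theta_{mik}+e_t$ unchanged and interchanges the two definitions of $\zeta_t$.

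Conditionally on $\mathcal E_0$, the data, including the state labels, and the set of live slots therefore have the same joint law for $h=0$ and $h=1$. Since $\|\zeta^{(m)}\|^2$ merely counts live probes, $u(\bar w)$ also has the same conditional law in the two cases.

The total number of live probes is $\|\vartheta\|^2=D\{1+o_p(1)\}$. The following statements hold with probability tending to one.

*Case $h=1$.* Equal weights on candidates $1,\dots,K$ give $U=\vartheta$, so Lemma 3 yields $L^*\le9\eta^2D$. If $u(\bar w)\le1-10\eta$, then
$$\{L(\bar w)/D\}^{1/2}\ge D^{-1/2}\|\vartheta\|-u(\bar w)-2\eta\ge7\eta.$$
In that event $L(\bar w)\ge2L^*$.

*Case $h=0$.* Candidate $M$ gives $L^*\le(1+2\eta)^2D$. Given the live slots, the $\zeta_t$ are independent symmetric signs, independent of $\vartheta$. The projection of $\vartheta$ onto the span of $\zeta^{(1)},\dots,\zeta^{(K)}$ thus has expected squared norm at most $K=o(D)$. Uniformly in $w$, it follows that
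$$\|U(w)-\vartheta\|^2\ge\{1-o_p(1)\}D\{1+u(w)^2\}.$$
Lemma 3 now gives $L(w)\ge(1-2\eta)^2D\{1+u(w)^2\}$. If $u(\bar w)>1-10\eta$, then
$$\frac{L(\bar w)}{L^*}\ge\frac{(1-2\eta)^2\{1+(1-10\eta)^2\}}{(1+2\eta)^2}\ge2-\gamma,$$
provided $Q$ is large enough.

The two conditions on $u(\bar w)$ are complementary. Hence the probabilities of $\{L(\bar w)\ge(2-\gamma)L^*\}$ under the two mixtures sum to at least $1-o(1)$. Neither exceeds the maximum over $\mathcal P_n$, which proves (b). ∎

### A.6 Proof of Theorem 3

Here $\nu=\vartheta=0$ and $\zeta_t=e_t$. As $\rho_{K+1}=0$, (A.11) gives $\|\hat\mu_M-\mu\|^2=O_p(r)$.

Each coefficient of $\Pi_m\rho_m$ on $v_i^\pm$ is at most $CK/T$ in absolute value. The entries of $v_i^\pm$ are nonnegative and sum to at most $T+1$. Hence $|e'\Pi_m\rho_m|\le CKG=o(D)$. By (A.11) and bounds (ii) and (iv) above,
$$e'\Delta_m=e'\rho_m+o_p(D)$$
uniformly in $m$. By (A.10), $e'\rho_m$ differs from $K\|\zeta^{(m)}\|^2$ by a relative amount of at most $1/(Q-1)$. We may assume that this is at most $\eta$. With $\zeta=\sum_m\zeta^{(m)}$, we obtain
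$$|e'\Delta(w)-\zeta'U(w)|\le\eta\,\zeta'U(w)+o_p(D).\tag{A.12}$$

Choose $Q$ so that $\eta\le1/50$. Equal weights on candidates $1,\dots,K$ give $U=\zeta$. For these weights, Lemma 3, (A.4) and (A.12) give $\phi-\|e\|^2\le-D/2$ with probability tending to one.

The minimiser $\hat w$ does at least as well. Since the loss and the penalty are nonnegative, $e'\Delta(\hat w)\ge D/4$. Then (A.12) gives $\zeta'U(\hat w)\ge D/5$, so $u(\hat w)\ge1/6$. Lemma 3 yields $L(\hat w)\ge D/49$. ∎

### A.7 Proof of Theorem 4

The notation is local to this proof. Put $K=M-1$, $G=\lfloor r/2\rfloor$, $\omega=(8\log n)^{1/2}$, $A=5K\omega$ and $a_k=5k\omega$ for $k\le K$. There are $2GK$ *items*. Item $i$ has *type* $k\in\{1,\dots,K\}$, where $k\equiv i\pmod K$.

**The process.** The parameters are $h\in\{0,1\}$ and $\theta\in[-\omega,\omega]^{2GK}$. Set $\beta_2=6A$ and, for item $i$ of type $k$,
$$\beta_{3i}=a_k+\theta_i,\qquad\beta_{3i+1}=a_k+A+(2h-1)\theta_i,\qquad\beta_{3i+2}=a_k+3A.$$
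All other $\beta_j$ are zero. Define
$$g(y)=\begin{cases}(1-h)(y-a_k),&|y-a_k|\le2\omega\text{ for some }k,\\ A\,\mathrm{sgn}(y-a_k-A),&|y-a_k-A|\le2\omega\text{ for some }k,\\0,&\text{otherwise},\end{cases}$$
and
$$\mu_t=g(y_{t-1})+30A+\sum_{j=1}^{n-1}(\beta_j-30A)1(y_{t-j}>15A).$$
This conditional mean is additive and bounded. With normal errors, the associated Markov chain satisfies Doeblin's condition, so it has a stationary solution.

With probability $1-O(n^{-3})$, $|e_t|\le\omega$ for all $-2n<t\le n$. On this event, $y_t>15A$ exactly when none of the preceding $n-1$ values exceeds $15A$. Exceedances thus occur every $n$ steps.

By stationarity, the position of the exceedance in $(-2n,-n]$ is within $O(n^{-2})$ of uniform in total variation. It is independent of later errors. As $GK=o(n)$, the data contain one complete run of items, and no part of another, with probability tending to one.

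Measure time from the exceedance that starts this run. Item $i$ then has conditional means
$$\mu_{3i}=a_k+\theta_i,\qquad\mu_{3i+1}=a_k+A+\zeta_i,\qquad\mu_{3i+2}=a_k+3A+As_i.$$
Here $s_i=\mathrm{sgn}(\zeta_i+e_{3i+1})$, with $\zeta_i=\theta_i$ if $h=1$ and $\zeta_i=e_{3i}$ if $h=0$.

Give the $\theta_i$ independent $N(0,1)$ priors. Restricting them to $[-\omega,\omega]$ changes probabilities by $o(1)$. Exchanging $\theta_i$ with $e_{3i}$ shows that the two mixture laws of the data differ by $o(1)$ in total variation.

**The candidates.** Candidate $0$ is a step function of lag one. It has a knot at every $a_k+A$, and knots midway between consecutive points of
$$\{0\}\cup\{a_k,\ a_k+A,\ a_k+2A,\ a_k+4A:k\le K\}.$$
The lowest interval is left out of the basis. For each other interval, call the set of times at which $y_{t-1}$ lies in it a *cell*.

Candidate $m\in\{1,\dots,K\}$ deletes the knot $a_m+A$. It also adds the regressors $1(y_{t-3i}>6A-2.5\omega)$ for the first $G$ items of type $m$. Each is the dummy of the pair of times $\{3i,3i+2\}$. All dimensions are at most $5K+G\le r$.

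Multiply the cell indicators by $(n/G)^{1/2}$ and the dummies by $n^{1/2}$. Cells contain at most $2G+2$ times, so (C.2) holds. With probability tending to one under either mixture, every cell contains at least $G/3$ times covered by no dummy of the candidate. These times control the cell coefficients, and the dummy coefficients are then controlled too. This gives (C.3). Also $\|\mu\|^2=O(GKA^2)=O(n)$, which is (C.4).

**The fits.** Let $\nu$ equal $\theta_i$ at time $3i$, $\zeta_i$ at time $3i+1$, and zero elsewhere. The vector $\mu-\nu$ agrees with a member of the column space of candidate $0$, except at times $0,1,2$ and the time just after the run. The discrepancy has squared norm $O(A^2)=o(KG)$.

For candidate $m\ge1$, the same is true of $\mu-\nu-As^{(m)}$, where $s^{(m)}$ carries $s_i$ at time $3i+2$ for the items of type $m$. Let $\Pi_m$ project onto the dummies, and put $\rho_m=-A(I-\Pi_m)s^{(m)}$ and $\rho_0=0$. For an item with a dummy, $\rho_m$ equals $As_i/2$ at time $3i$ and $-As_i/2$ at time $3i+2$. For the other items of type $m$, it equals $-As_i$ at time $3i+2$.

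Under either mixture, the sums of $e$, $\nu$ and $\rho_m/A$ over a cell are martingale sums with sub-Gaussian increments. They are therefore all $O\{(G\log n)^{1/2}\}$ simultaneously, with probability tending to one. By Bernstein's inequality, the sum of $e_t^2+\nu_t^2$ over the items of each type is likewise $O(G)$. The vector $\rho_m$ is orthogonal to the dummies and meets only three cells. The eigenvalue bound behind (C.3) now gives, uniformly in $m$,
$$\|P_me\|^2+\|P_m\nu\|^2+\|P_m\rho_m\|^2=O(G+K\log n+A^2\log n)=o(KG).$$
Thus $\|\hat\mu_m-\mu-(\rho_m-\nu)\|=o\{(KG)^{1/2}\}$.

The $\rho_m$ have disjoint supports, and $\|\rho_m\|^2=3A^2G/2$ for $m\ge1$. Put $\lambda=E\{\theta_i\,\mathrm{sgn}(\theta_i+e_{3i+1})\}=\pi^{-1/2}$. Concentration gives
$$\|\nu\|^2=4KG\{1+o_p(1)\},\qquad \rho_m'\nu=\tfrac12AG\{h\lambda+o_p(1)\},$$
uniformly in $m\ge1$. Hence both $L(w)$ and $\tilde R(w)$ equal $\{1+o_p(1)\}KG\,F_h(w)$ uniformly in $w$, where
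$$F_h(w)=4-\frac{h\lambda^2}{6}+\frac{3}{2K}\sum_{m=1}^K\Big(Aw_m-\frac{h\lambda}{3}\Big)^2.$$

**Conclusion.** The sum in $F_h$ can be made zero, with candidate $0$ taking the remaining weight. So $\tilde\xi_n\asymp Mr$. Since $x^2+(x-\lambda/3)^2\ge\lambda^2/18$ for all real $x$, every $w$ satisfies
$$\max_{h}\frac{F_h(w)}{\min_{\mathcal W}F_h}\ge1+\frac1{96\pi}>1.003.$$
The two mixture laws of the data differ by $o(1)$. For any weight choice, the two probabilities of $\{L(\bar w)\ge1.003L^*\}$ therefore sum to at least $1-o(1)$.

Finally, the estimates above hold on an event, not involving $\bar w$, whose probability under both mixtures is at least $1-\alpha_n$ for some $\alpha_n\to0$. Let $\mathcal P_n$ consist of the parameters that give this event probability at least $1-\alpha_n^{1/2}$. By Markov's inequality, their prior mass tends to one for each $h$. All the assertions hold for this class. ∎
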